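\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of the Bounds for Testing the Size of a Random Defective Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disjunctive group test reveals whether a chosen group contains a defective element. D'yachkov, Polyanskii, Shchukin and Vorobyev studied how reliably $N$ such tests can separate the hypothesis $H_0$: at most $s_1$ of $t$ elements are defective, from the alternative $H_1$: at least $s_2$ are defective. We give a short proof of their lower bound on the error probability, with the same constants and the same range of parameters. A coupling reduces the bound to an estimate for the mean number of elements that lie in no negative test, and that estimate takes one line. The proof also applies to adaptive and randomized strategies. The same coupling and a change of measure give a short proof of their upper bound. The only outside tool is Jensen's inequality.
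\end{abstract}

\section{Introduction}
In group testing, which goes back to Dorfman~\cite{dor43}, a population is examined by testing pools of its elements. Many procedures for finding the defective elements need a bound on their number in advance. This raises the question of how many tests it takes merely to check such a bound.

\subsection{Related work}
D'yachkov, Polyanskii, Shchukin and Vorobyev~\cite{dpsv} treated this question as a hypothesis test with two thresholds $s_1<s_2$. They proved a non-asymptotic lower bound on the error probability of every non-adaptive design and decision rule~\cite[Theorem~1]{dpsv}. They also proved an upper bound for the rule that counts positive tests~\cite[Theorem~2]{dpsv}. We follow the numbering of the two-threshold version of their paper.

Lower bounds for determining or estimating the number of defectives appear in~\cite{b20,bchho}. The number of elements that a design fails to exclude was studied by Knill~\cite{knill} and, in the language of set systems, by Hunter, Milojevi\'c, Sudakov and Tomon~\cite{hmst}.

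\subsection{Our contribution}
Our main purpose is to simplify the proof of the lower bound. We choose a random $s_1$-set inside a random $s_2$-set. If the two sets have the same response, any rule is wrong on one of them. The probability of this event is exactly $\E g(K)$, where $g$ is an explicit nondecreasing convex function and $K$ counts the elements that the response of the smaller set does not exclude. The whole proof is then the chain
$$
2\e\ \ge\ \E g(K)\ \ge\ g(\E K)\ \ge\ g\big(2^{-N/s_1}t\big).
$$
We also reprove the upper bound, so both theorems proved in~\cite{dpsv} are obtained in full. The novelty claimed is in the proofs.

\subsection{Outline}
Section~\ref{secSetup} fixes the model, and Section~\ref{secRelated} compares our argument with earlier ones. The results are stated in Section~\ref{secMain} and proved in Section~\ref{secProofs}. Section~\ref{secEnd} concludes.

\section{Problem Setup}\label{secSetup}

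\subsection{Notation}
Throughout, $N\ge1$ and $1\le s_1<s_2\le t$ are integers. We write $[t]\eq\{1,\dots,t\}$ and $u^+\eq\max\{u,0\}$. The number of ones in a binary vector $\y$ is $|\y|$. A binary vector \emph{covers} another if it has a one wherever the other does.

\subsection{Non-adaptive group testing model}
A design is a binary $(N\times t)$-matrix $X$ whose rows are the tests and whose columns are the elements. The \emph{response vector} $\x(\S)$ of a defective set $\S\subseteq[t]$ is the coordinatewise OR of the columns indexed by $\S$. Thus $\x(\S)$ covers a column exactly when the corresponding element lies in no negative test.

\subsection{Hypothesis testing model}
The size of the defective set $\S$ has a distribution $\p=(p_0,\dots,p_t)$, and given its size, $\S$ is uniform. The hypotheses are $H_0:|\S|\le s_1$ and $H_1:|\S|\ge s_2$. We consider distributions under which both have positive probability.

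\begin{definition}
A \emph{decision rule} is a map $\D:\{0,1\}^N\to\{H_0,H_1\}$. Its \emph{error probability} $\e(\p,\D,X)$ is the larger of
$$
\Pr\{\D(\x(\S))=H_1\mid H_0\},\quad \Pr\{\D(\x(\S))=H_0\mid H_1\}.
$$
Its \emph{universal error probability} is $\e(\D,X)\eq\max_{\p}\e(\p,\D,X)$.
\end{definition}

\section{Related Results}\label{secRelated}
This section serves for comparison and credit. None of its results is assumed later.

\subsection{The original proofs}
The proof of the lower bound in~\cite{dpsv} compares the two distributions of the response vector, one response at a time. It has four stages.
\begin{enumerate}
\item The error is bounded by the sum of the pointwise minima of the two distributions.
\item For each response, its probability is turned into a lower bound on the union of the $s_1$-sets producing it. This requires inverting a binomial coefficient with a real upper argument.
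\item A double count bounds the number of $s_2$-sets with that response, and the minimum is resolved.
\item Jensen's inequality is applied to a product of shifted fractional powers of the response probabilities.
\end{enumerate}
The last stage needs a small repair. Convexity is asserted on $[1,2^N]$, but the reciprocal probability of a rare response can exceed $2^N$, and the factors can then be negative.

We share with~\cite{dpsv} the use of convexity and the underlying observation that a likely response covers many columns. However, we never count the $s_2$-sets with a given response, and we need no lower bound for any individual response. The minima, the inversion and the double count disappear, and so does the difficulty with rare responses.

The upper bound in~\cite{dpsv} rests on a double-counting proposition about the worst $\p$ and on Hoeffding's inequality~\cite{hoef}. Each of the two errors is shown to be at most $\epsilon$ on average over a random matrix. For a single matrix this directly gives only $2\epsilon$. We use the same random matrix and bound the sum of the errors, which gives the stated $\epsilon$. The change of measure that does this is the classical one behind Chernoff's bound~\cite{cher}.

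\subsection{Estimating the number of defectives}
Bshouty et al.~\cite{b20} showed that about $s\log_2\frac1{2\epsilon}$ adaptive tests are needed to determine the number $s$ of defectives with error $\epsilon$ when $t$ is large. They compare a random set with a random one-element extension of it, and then use permuted copies of the algorithm to reduce to identification. Our nested pair is the natural extension of theirs. Coupling is a standard way to bound errors of hypothesis tests, and it is applied to group testing in~\cite{bchho}.

\subsection{The number of covered columns}
Using linear programming duality, Knill~\cite[Theorem~3.2]{knill} showed that the response of a random $s$-set covers at least $(1-4/s)2^{-N/s}t$ columns on average. Hunter et al.~\cite[Lemma~1.11]{hmst} showed that the OR of $s$ i.i.d.\ binary vectors of length $N$ covers a further independent copy with probability at least $2^{-N/s-2}$. They combine the analogue of~\eqref{count} below with a union bound.

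Both estimates lose a factor that the exact bound of~\cite{dpsv} cannot afford. The lossless estimate is implicit in the computations of~\cite{dpsv}. We obtain it directly in~\eqref{mean}.

\section{Main Results}\label{secMain}

\subsection{Lower bound on the number of tests}

\begin{theorem}[Theorem 1 in~\cite{dpsv}]\label{thLower}
Suppose that $p_{s_1},p_{s_2}>0$, $p_{s_1}+p_{s_2}=1$ and $N\le s_1\log_2(t/s_2)$. Then every $(N\times t)$-matrix $X$ and every decision rule $\D$ satisfy
$$
\e(\p,\D,X)\ \ge\ \frac12\prod_{i=s_1}^{s_2-1}\frac{2^{-N/s_1}t-i}{t-i}.
$$
\end{theorem}

An explicit bound on the number of tests follows.

\begin{corollary}\label{corLower}
If $\e(\D,X)\le\epsilon$ for an $(N\times t)$-matrix $X$, then
$$
N\ \ge\ -s_1\log_2\Big((2\epsilon)^{1/(s_2-s_1)}+\frac{s_2}{t}\Big).
$$
As $t\to\infty$, the right-hand side tends to $\frac{s_1}{s_2-s_1}\log_2\frac1{2\epsilon}$.
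\end{corollary}

\subsection{Upper bound on the number of tests}
The \emph{$\tau$-weight decision rule} $\D_\tau$ of~\cite{dpsv} answers $H_0$ when $|\x(\S)|\le\tau N$, and $H_1$ otherwise. Put
$$
p\eq\frac{\ln(s_2/s_1)}{s_2-s_1},\qquad q_i\eq1-(1-p)^{s_i}\quad(i=1,2),
$$
$$
\tau\eq\frac{q_1+q_2}2,\qquad \delta\eq\frac{q_2-q_1}2.
$$
Since $0<p<1/s_1$, we have $0<q_1<\tau<q_2<1$.

\begin{theorem}[Theorem 2 in~\cite{dpsv}]\label{thUpper}
Let $\epsilon>0$ and $N\ge N_0\eq\frac1{2\delta^2}\ln\frac1\epsilon$. Then some $(N\times t)$-matrix $X$ satisfies $\e(\D_\tau,X)<\epsilon$. Moreover, the following hold as $s_1=s\to\infty$.

$(a)$ If $s_2=\alpha s$ with $\alpha>1$ fixed, then
$$
N_0=(1+o(1))\,\frac{2\alpha^{2\alpha/(\alpha-1)}}{(\alpha-1)^2}\ln\frac1\epsilon.
$$

$(b)$ If $s_2=s+c$ with $c=o(s)$, then
$$
N_0=(1+o(1))\,\frac{2e^2s^2}{c^2}\ln\frac1\epsilon.
$$
\end{theorem}

\section{Proofs of Main Results}\label{secProofs}
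Order $[t]$ uniformly at random, and let $Y_j$ be the response vector of the first $j$ elements. Then $Y_j$ is distributed as the response of a uniform $j$-set.

\subsection{Proof of Theorem~\ref{thLower}}
\begin{proof}
Let $k(\y)$ be the number of columns covered by $\y$, and put $K\eq k(Y_{s_1})$. If $Y_{s_1}=\y$, then the first $s_1$ elements are all among these $k(\y)$. Hence every possible value $\y$ of $Y_{s_1}$ satisfies
\begin{equation}\label{count}
\Pr\{Y_{s_1}=\y\}\le\prod_{i=0}^{s_1-1}\frac{k(\y)-i}{t-i}\le\Big(\frac{k(\y)}t\Big)^{s_1}.
\end{equation}
So each of the at most $2^N$ values contributes at most $1$ to the mean of $(t/K)^{s_1}$. By Jensen's inequality,
\begin{equation}\label{mean}
(t/\E K)^{s_1}\le\E\big[(t/K)^{s_1}\big]\le2^N,
\end{equation}
that is, $\E K\ge2^{-N/s_1}t$.

We have $Y_{s_2}=Y_{s_1}$ exactly when the columns of the next $s_2-s_1$ elements are all covered by $Y_{s_1}$. Given the first $s_1$ elements, $K-s_1$ of the remaining $t-s_1$ columns are covered. The event therefore has conditional probability $g(K)$, where
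$$
g(u)\eq\prod_{i=s_1}^{s_2-1}\frac{(u-i)^+}{t-i}.
$$
This function is a polynomial in $(u-s_2+1)^+$ with nonnegative coefficients, so it is convex and nondecreasing.

When $Y_{s_1}=Y_{s_2}$, either $\D(Y_{s_1})=H_1$ or $\D(Y_{s_2})=H_0$. Therefore
\begin{align*}
2\e(\p,\D,X)&\ge\Pr\{\D(Y_{s_1})=H_1\}+\Pr\{\D(Y_{s_2})=H_0\}\\
&\ge\Pr\{Y_{s_1}=Y_{s_2}\}\\
&=\E g(K)\ \ge\ g(\E K)\ \ge\ g\big(2^{-N/s_1}t\big).
\end{align*}
The assumption on $N$ says that $2^{-N/s_1}t\ge s_2$, so the last expression is the product in the theorem.
\end{proof}

\begin{remark}
The same proof works for a deterministic adaptive strategy with $N$ tests. The string of answers $\y$ determines which tests were made, and we let $k(\y)$ count the elements lying in no negative one. These elements include all the defectives. Enlarging the defective set preserves $\y$ exactly when the added elements are among them, and nothing else about the tests was used. The bound holds for the sum of the two errors, so averaging over the random seed extends it to randomized strategies.
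\end{remark}

\subsection{Proof of Corollary~\ref{corLower}}
\begin{proof}
The claim is that $2^{-N/s_1}-s_2/t\le(2\epsilon)^{1/(s_2-s_1)}$. This is clear if the left-hand side is negative. Otherwise Theorem~\ref{thLower} applies, and each of the $s_2-s_1$ factors of its product is at least $2^{-N/s_1}-s_2/t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thUpper}}
\begin{proof}
The weight $|Y_j|$ is nondecreasing in $j$. So the rule $\D_\tau$ errs most often at size $s_1$ under $H_0$ and at size $s_2$ under $H_1$. For every $X$, this gives
$$
\e(\D_\tau,X)\le\Pr\{|Y_{s_1}|>\tau N\}+\Pr\{|Y_{s_2}|\le\tau N\}.
$$
Let the entries of $X$ be independent and equal to $1$ with probability $p$. Then $Y_{s_i}$ has distribution $P_{q_i}$, where $P_q(\y)\eq q^{|\y|}(1-q)^{N-|\y|}$. Thus
\begin{equation}\label{sum}
\E\,\e(\D_\tau,X)\le\sum_{|\y|>\tau N}P_{q_1}(\y)+\sum_{|\y|\le\tau N}P_{q_2}(\y).
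\end{equation}
We compare each term with $P_\tau(\y)$, using $q(1-q)<1/4$ for $q\ne1/2$. For $|\y|>\tau N$,
$$
\ln\frac{P_\tau(\y)}{P_{q_1}(\y)}=\int_{q_1}^{\tau}\frac{|\y|-qN}{q(1-q)}\,dq>4N\!\int_{q_1}^{\tau}(\tau-q)\,dq,
$$
and for $|\y|\le\tau N$,
$$
\ln\frac{P_\tau(\y)}{P_{q_2}(\y)}=\int_{\tau}^{q_2}\frac{qN-|\y|}{q(1-q)}\,dq>4N\!\int_{\tau}^{q_2}(q-\tau)\,dq.
$$
Both right-hand sides equal $2\delta^2N$. Every $\y$ occurs exactly once in~\eqref{sum}, so
$$
\E\,\e(\D_\tau,X)<e^{-2\delta^2N}\sum_{\y}P_\tau(\y)=e^{-2\delta^2N}\le\epsilon.
$$
Hence some matrix $X$ has $\e(\D_\tau,X)<\epsilon$.

For the asymptotics, note that $p\to0$, that $p(s_2-s)=\ln(s_2/s)$, and that
$$
2\delta=(1-p)^{s}\big(1-(1-p)^{s_2-s}\big).
$$
In case $(a)$ we have $ps=\frac{\ln\alpha}{\alpha-1}$, so $2\delta\to\alpha^{-1/(\alpha-1)}(1-1/\alpha)$. In case $(b)$ we have $ps\to1$ and $pc\sim c/s\to0$, so $2\delta\sim c/(es)$. Substituting into $N_0=2(2\delta)^{-2}\ln\frac1\epsilon$ gives both formulas.
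\end{proof}

\section{Conclusion}\label{secEnd}
One random ordering of the population yields both bounds of~\cite{dpsv}. For the lower bound, all that matters about a design is the mean number of elements it fails to exclude, and $N$ binary answers cannot bring this mean below $2^{-N/s_1}t$. The argument does not narrow the gap between the orders $\frac sc\log\frac1\epsilon$ and $\frac{s^2}{c^2}\log\frac1\epsilon$ of the two bounds when $s_1=s$, $s_2=s+c$ and $c=o(s)$.

\end{document}
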